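\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Attacking Centrality on Cliques, Stars and Cycles\\ by Transferring Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Bonchi\c{s} and Br\^{i}ndu\c{s}escu determined how best to lower the Shapley value of a node by paying to change the reliabilities of the other nodes. Their solution covers the one-hop centrality game, with equal linear costs, on complete graphs, stars and cycles of length at least five. We give a short, self-contained proof of these results and of the closed-form formulas behind them.

They also stated that similar results hold for the $k$-threshold centrality game. We correct the formula for that game and show that, for every $k\geq 2$, the greedy attacks can fail in it.
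\end{abstract}

\section{Introduction}

The power of an agent in a multi-agent system depends on who else takes part. The \textit{reliability extension} of a cooperative game \cite{BMFT} models this by letting each player participate with some probability. An adversary who can pay to change these probabilities can then weaken a player without touching it.

Following a question from \cite{BSS}, Istrate, Bonchi\c{s} and Br\^{i}ndu\c{s}escu \cite{IBB} studied such attacks. Their paper does not single out a main theorem. We take it to be the description of optimal attacks on network centrality \cite[Theorems 4 and 5]{IBB}, together with the formula on which it rests \cite[Theorem 1]{IBB}. On complete graphs and stars one greedy attack is optimal, and on cycles the best of four greedy attacks is optimal.

The proof given here has two ingredients. The first is the classical expression of the Shapley value as an integral \cite{Owen}, which replaces sums over subsets by products. The second is a single move: \textbf{shift spending from one node to another until the receiver is fully reliable or the donor is back at its baseline.} Finitely many such moves turn any attack that spends its budget on raising reliabilities into a greedy attack that is at least as good.

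\textbf{Contributions and outline} Sections~\ref{problem} and~\ref{details} define the problem and prove two elementary lemmas. Sections~\ref{formulas} and~\ref{attacks} state the results, and Section~\ref{proofs} proves them. No result of \cite{IBB} is used.

For complete graphs and stars, the proof in \cite{IBB} uses compactness, derivatives of subset sums, a lemma comparing these derivatives, a second-order lemma for ties, a structural claim about optima and a rearrangement argument. We use instead one identity for a product of two factors, equation~(\ref{exchange}). For cycles, a split into two cases replaces the list of forbidden patterns and the reduction from six orders to four. One formula, equation~(\ref{PQ}), replaces the table of rates of decrease.

One part of the original statements cannot be reproved, because it is false. For the threshold game with $k\geq 2$, the formula printed in \cite{IBB} is incorrect, removal attacks can help, and the greedy attacks need not be optimal. Theorem~\ref{closed} gives the correct formula and Proposition~\ref{counter} gives counterexamples.

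\section{Problem Statement and Choice of Games}
\label{problem}

The players form the set $V=\{1,\ldots,n\}$. A target $x$ has a fixed reliability $p_x>0$, and every other player $j$ has a \textit{baseline reliability} $p_j^*\in(0,1]$. A \textit{(fractional) attack} chooses new values $p_j\in[0,1]$, $j\neq x$, at total cost at most $B$. It is \textit{optimal} if it minimizes the Shapley value of $x$. As in \cite[Theorems 4 and 5]{IBB}, costs are linear and the same for all players. We scale the budget so that raising a reliability by $\epsilon$ costs $\epsilon$. Lowering it by $\epsilon$ costs $L\epsilon$, where $L>0$. A \textit{removal attack} may only set reliabilities to zero.

\textbf{Choice of games} Let $G$ be a simple undirected graph on $V$. Write $N(y)$ for the set of neighbors of $y$, and $N[y]=N(y)\cup\{y\}$. If the edges have lengths, let $N_{cut}[y]$ be the set of nodes at distance at most $d_{cut}$ from $y$, including $y$. We consider three centrality games \cite{Michalak}:
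\begin{itemize}
\item[-] In the one-hop game $\Gamma_{NC_1}$, the value $v_{NC_1}(S)$ counts the nodes $y$ for which $S$ meets $N[y]$.
\item[-] In the threshold game $\Gamma_{NC_2}$, the value $v_{NC_2}(S)$ counts the nodes that lie in $S$ or have at least $k$ neighbors in $S$. For $k=1$ this is $\Gamma_{NC_1}$.
\item[-] In the cutoff game $\Gamma_{NC_3}$, the value $v_{NC_3}(S)$ counts the nodes $y$ for which $S$ meets $N_{cut}[y]$.
\end{itemize}
The method also gives the formulas for two credit attribution games \cite{Karpov}. Here each paper $r$ has a weight $w_r\geq 0$ and a nonempty set $A_r\subseteq V$ of $n_r$ authors. The \textit{full credit} value $v_{FC}(S)$ is the total weight of papers with $A_r\cap S\neq\emptyset$. The \textit{full obligation} value $v_{FO}(S)$ is the total weight of papers with $A_r\subseteq S$.

\section{Technical Details}
\label{details}

The Shapley value $Sh[v](x)$ is the expectation of $v(S\cup\{x\})-v(S)$, where $S$ is the set of predecessors of $x$ in a uniformly random ordering of $V$.

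\textbf{Reliability extension} Let each player $j$ be \textit{alive} independently with probability $p_j$. The live part of a set $A$ equals $S\subseteq A$ with probability
\[
\Pi_{S,A}=\prod_{j\in S}p_j\prod_{j\in A\setminus S}(1-p_j).
\]
The reliability extension of $v$ is $\overline v(A)=\sum_{S\subseteq A}\Pi_{S,A}\,v(S)$, the expected value of the live part of $A$. The next lemma is Owen's formula \cite{Owen} in this setting.

\begin{lemma}[ARRIVAL TIMES]
\label{arrival}
Let the random set $T_t$ contain each $j\neq x$ independently with probability $tp_j$. For every game $v$,
\[
Sh[\overline v](x)=p_x\int_0^1 E\big[v(T_t\cup\{x\})-v(T_t)\big]\,dt.
\]
\end{lemma}
\begin{proof}
Order the players by independent uniform arrival times in $[0,1]$. If $x$ is dead, it contributes nothing. Given that $x$ is alive and arrives at time $t$, the set of its live predecessors is distributed as $T_t$.
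\end{proof}

\textbf{Transfers and greedy attacks} Put $F=Sh[\overline v](x)/p_x$, and let $J\subseteq V\setminus x$ contain all players on whose reliabilities $F$ depends. Call an attack \textit{tight} if it only raises reliabilities, does so only in $J$, and spends $\min\{B,\sum_{j\in J}(1-p_j^*)\}$.

The \textit{greedy attack} for an ordering of $J$ raises each reliability in turn to $1$, or as far as the remaining budget permits. Equivalently, it is the tight attack in which every node either has reliability $1$ or is followed only by nodes at their baselines.

Given a tight attack and distinct $i,j\in J$, the \textit{transfer $j\to i$} replaces $(p_i,p_j)$ by $(p_i+\epsilon,p_j-\epsilon)$, where
\[
\epsilon=\min\{1-p_i,\;p_j-p_j^*\}.
\]
The new attack is tight, and in it $i$ has reliability $1$ or $j$ is at its baseline.

\begin{lemma}[TRANSFERS]
\label{transfer}
Suppose $F$ is nonincreasing in each reliability.
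\begin{itemize}
\item[a.] For every attack there is a tight attack that is at least as good.
\item[b.] Fix an ordering of $J$. If no transfer from a later node to an earlier one increases $F$, then the greedy attack is optimal.
\end{itemize}
\end{lemma}
\begin{proof}
a. Undo all decreases and all changes outside $J$. Then spend as much of the remaining budget as possible on raising reliabilities in $J$.

b. Start from any tight attack. Visit the nodes in order, and transfer to the current node from each later one. After its visit, a node has reliability $1$ or is followed only by nodes at their baselines. Later visits preserve this, so we reach the greedy attack without increasing $F$.
\end{proof}

\section{Closed-form formulas}
\label{formulas}

For $A\subseteq V\setminus x$ define
\[
I(A)=\int_0^1\prod_{j\in A}(1-tp_j)\,dt.
\]

\begin{theorem}[{\cite[Theorem 1]{IBB}, corrected}]
\label{closed}
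We have $I(A)=\sum_{S\subseteq A}\frac{\Pi_{S,A}}{|S|+1}$ and, on every graph,
\begin{align*}
Sh[\overline{v_{NC_1}}](x)&=p_x\sum_{y\in N[x]}I(N[y]\setminus x),\\
Sh[\overline{v_{NC_2}}](x)&=p_x\sum_{S\subseteq N(x)}\min\Big\{1,\frac{k}{|S|+1}\Big\}\Pi_{S,N(x)}\\
&\quad+p_x\sum_{y\in N(x)}\ \sum_{\substack{S\subseteq N(y)\setminus x\\ |S|\geq k-1}}
\Big(1-\frac{kp_y}{|S|+2}\Big)\frac{\Pi_{S,N(y)\setminus x}}{|S|+1},\\
Sh[\overline{v_{NC_3}}](x)&=p_x\sum_{y\in N_{cut}[x]}I(N_{cut}[y]\setminus x).
\end{align*}
\end{theorem}

The first formula is that of \cite{IBB}. So is the third, once the range of $y$ printed there is read as $N_{cut}[x]$. The second differs: the printed formula gives an isolated node the value $kp_x$, whereas its true value is $p_x$.

\begin{theorem}[{\cite[Theorem 2]{IBB}}]
\label{credit}
In the credit attribution games,
\begin{align*}
Sh[\overline{v_{FC}}](x)&=p_x\sum_{r:\,x\in A_r}w_r\,I(A_r\setminus x)
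=p_x\sum_{r:\,x\in A_r}w_r\sum_{S\subseteq A_r\setminus x}\frac{\Pi_{\emptyset,S}}{(n_r-|S|)\binom{n_r}{|S|}},\\
Sh[\overline{v_{FO}}](x)&=\sum_{r:\,x\in A_r}\frac{w_r}{n_r}\prod_{j\in A_r}p_j.
\end{align*}
\end{theorem}

\section{Attacking network centralities}
\label{attacks}

Each factor $1-tp_j$ is nonnegative and nonincreasing in $p_j$, which gives:

\begin{corollary}
\label{monotone}
In $\Gamma_{NC_1}$, $\Gamma_{NC_3}$ and the full credit game, $F$ is nonincreasing in each reliability. In particular, no removal attack lowers it.
\end{corollary}

From now on the target is $x=1$. We write $K_n$, $S_n$ and $C_n$ for the complete graph, the star and the cycle on $n$ nodes.

\begin{theorem}[{\cite[Theorem 4]{IBB}}]
\label{star}
For all baselines and budgets, the following attacks are optimal in $\Gamma_{NC_1}$, and hence in $\Gamma_{NC_2}$ with $k=1$. Ties may be broken arbitrarily.
\begin{framed}
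\noindent (a). If $G=K_n$, or $G=S_n$ with center $1$: attack greedily, taking nodes $2,\ldots,n$ by decreasing baseline.

\noindent (b). If $G=S_n$ with center $2$: attack greedily, taking node $2$ first and then nodes $3,\ldots,n$ by decreasing baseline.
\end{framed}
\noindent In $\Gamma_{NC_3}$, attack (a) is optimal on any connected graph whose weighted diameter is at most $d_{cut}$.
\end{theorem}

Number the nodes of $C_n$ consecutively. We take $n\geq5$, as is implicit in \cite{IBB}, so that the nodes $2,3,n-1,n$ are distinct.

\begin{theorem}[{\cite[Theorem 5]{IBB}}]
\label{cycle}
Consider $\Gamma_{NC_1}$ on $C_n$, $n\geq 5$. Let $Sol_P$, $Sol_Q$, $Sol_R$, $Sol_S$ be the greedy attacks for the orders
\begin{align*}
P&=[2,n,n-1,3], & Q&=[2,n-1,n,3],\\
R&=[n,3,2,n-1], & S&=[n,2,3,n-1].
\end{align*}
\begin{itemize}
\item[a.] For all baselines and budgets, one of these four attacks is optimal.
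\item[b.] If $p_2^*=p_n^*\geq\frac12$ and $p_3^*=p_{n-1}^*$, then $Sol_P$ and $Sol_S$ are optimal for every budget.
\item[c.] If $p_2^*=p_n^*=\frac18$, $p_3^*=p_{n-1}^*=\frac78$ and $B\in(\frac78,1)$, then $Sol_Q$ and $Sol_R$ are optimal, while $Sol_P$ and $Sol_S$ are not.
\end{itemize}
\end{theorem}

Theorem 4 of \cite{IBB} ends with an unproved assertion that similar statements hold for $\Gamma_{NC_2}$, and Theorem 3 there says that removal attacks never help in that game. Neither the greedy rules nor the claim about removals extend beyond $k=1$:

\begin{proposition}
\label{counter}
Consider $\Gamma_{NC_2}$ with $k\geq2$, $n=k+1$, all baselines $\frac14$, $L=1$ and $B=\frac12$. In none of the three cases listed in (a) and (b) of Theorem~\ref{star} is the prescribed attack optimal. On $K_n$, removing node $2$ lowers the Shapley value of node $1$.
\end{proposition}

\section{Proofs}
\label{proofs}

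\subsection{Proof of Theorem~\ref{closed}}

We can generate $T_t\cap A$ by choosing the live part $S$ of $A$ and then keeping each of its members with probability $t$. Hence
\[
\prod_{j\in A}(1-tp_j)=\Pr[T_t\cap A=\emptyset]=\sum_{S\subseteq A}\Pi_{S,A}(1-t)^{|S|},
\]
and integration gives the sum for $I(A)$. In $\Gamma_{NC_1}$, adding $x$ to $T_t$ brings $y$ into the count exactly when $y\in N[x]$ and $T_t$ misses $N[y]\setminus x$. Lemma~\ref{arrival} now gives the first formula. Replacing $N$ by $N_{cut}$ gives the third.

In $\Gamma_{NC_2}$, node $x$ is newly counted exactly when $|T_t\cap N(x)|<k$. A neighbor $y$ of $x$ is newly counted exactly when $|T_t\cap N(y)|=k-1$ and $y\notin T_t$. The last event is independent of the previous one and has probability $1-tp_y$. No other node is affected. Condition on the live part $S$ of $N(x)$, respectively of $N(y)\setminus x$, and put $s=|S|$. For $0\leq m\leq s$, Euler's beta integral gives
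\[
\int_0^1\binom sm t^m(1-t)^{s-m}(1-tq)\,dt=\frac1{s+1}\Big(1-\frac{(m+1)q}{s+2}\Big).
\]
For $x$, take $q=0$ and sum over $0\leq m<\min\{k,s+1\}$. For $y$, take $q=p_y$ and $m=k-1$. \qed

\subsection{Proof of Theorem~\ref{credit}}

Apply Lemma~\ref{arrival}. Under full credit, an author $x$ of paper $r$ gains $w_r$ exactly when $T_t$ misses $A_r\setminus x$, which gives the first expression. For the second, expand the product using $1-tp_j=t(1-p_j)+(1-t)$ and note that
\[
\int_0^1t^s(1-t)^{n_r-1-s}\,dt=\frac{1}{(n_r-s)\binom{n_r}{s}}.
\]
Under full obligation, $x$ gains $w_r$ exactly when $T_t$ contains $A_r\setminus x$. This has probability $t^{n_r-1}\prod_{j\in A_r\setminus x}p_j$, and $\int_0^1t^{n_r-1}dt=1/n_r$. \qed

\subsection{Proof of Theorem~\ref{star}}

Let $J=\{2,\ldots,n\}$. By Theorem~\ref{closed},
\[
F=\begin{cases}
n\,I(J) & \text{on $K_n$},\\
I(J)+\sum_{j\in J}(1-p_j/2) & \text{on $S_n$ with center $1$},\\
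I(J)+1-p_2/2 & \text{on $S_n$ with center $2$}.
\end{cases}
\]
By Lemma~\ref{transfer}b, it suffices to check that a transfer $j\to i$ to an earlier node does not increase $F$.

Suppose that $p_i^*\geq p_j^*$. Then $p_j\leq p_i+\epsilon$, because either $p_i+\epsilon=1$ or $p_j-\epsilon=p_j^*\leq p_i^*\leq p_i$. Therefore
\begin{equation}
\label{exchange}
\big(1-t(p_i+\epsilon)\big)\big(1-t(p_j-\epsilon)\big)-(1-tp_i)(1-tp_j)
=t^2\epsilon\,(p_j-p_i-\epsilon)\leq0.
\end{equation}
The other factors in $I(J)$ are nonnegative, so $I(J)$ does not increase. The remaining terms of $F$ are unchanged by the transfers in (a) and by the transfers between leaves in (b).

Only the transfers $j\to2$ in (b) are left. Lowering $p_j$ by $\epsilon$ raises $I(J)$ by at most $\int_0^1t\epsilon\,dt=\epsilon/2$. Raising $p_2$ by $\epsilon$ then lowers $F$ by at least $\epsilon/2$. This proves (a) and (b).

Finally, if $d_{cut}$ is at least the weighted diameter, then $N_{cut}[y]=V$ for all $y$, so $\Gamma_{NC_3}$ is the game $\Gamma_{NC_1}$ on $K_n$. \qed

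\subsection{Proof of Theorem~\ref{cycle}}

Take $J=\{3,2,n,n-1\}$, write $(a,b,c,d)=(p_3,p_2,p_n,p_{n-1})$, and name transfers by these letters. Since $I(\{i,j\})=1-\frac{p_i+p_j}2+\frac{p_ip_j}3$, Theorem~\ref{closed} gives
\[
6F=18-3(a+b+c+d)+H,\qquad H=2(ab+bc+cd)-3(b+c).
\]
All tight attacks have the same sum $a+b+c+d$. By Lemma~\ref{transfer}a, it suffices to minimize $H$ over them.

If two of the variables vary with a fixed sum, $H$ is concave. The two transfers between them lead to the two ends of the feasible segment. So \textit{between any two nodes, one of the two transfers does not increase $H$.}

\textbf{a.} Start from any tight attack. The transfer $d\to b$ changes $H$ by $\epsilon(2a-3)\leq0$, and $a\to c$ changes it by $\epsilon(2d-3)\leq0$. Perform both.

If now $b<1$ and $c<1$, then $a$ and $d$ are at their baselines. The better transfer between $b$ and $c$ yields $Sol_P$ or $Sol_S$.

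Otherwise we may assume $b=1$, since reflecting the cycle exchanges $b$ with $c$, $P$ with $S$, and $Q$ with $R$. On tight attacks with $b=1$,
\begin{equation}
\label{face}
H=2(a+c+d)-6+(1-c)(3-2d)=\text{constant}+(1-c)(3-2d).
\end{equation}
The last product is nonincreasing in $c$ and in $d$, so the transfers $a\to c$ and $a\to d$ do not increase $H$. After them, $a$ is at its baseline or $c=d=1$. The better transfer between $c$ and $d$ then yields $Sol_P$ or $Sol_Q$.

\textbf{b, c.} The baselines of these four nodes are symmetric, so $Sol_P$ ties with $Sol_S$, and $Sol_Q$ with $Sol_R$. By part a, we need only compare $Sol_P$ with $Sol_Q$. The transfer $d\to c$ turns $Sol_Q$ into $Sol_P$, and its amount $\epsilon$ is zero unless $b=1$. So by (\ref{face}), with $c$ and $d$ taken in $Sol_Q$,
\begin{equation}
\label{PQ}
H(Sol_P)-H(Sol_Q)=\epsilon\,\big(2(d-\epsilon-c)-1\big).
\end{equation}
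In part b we have $c\geq\frac12$, so this is at most $0$. In part c we have $\epsilon=B-\frac78$, $d-\epsilon=\frac78$ and $c=\frac18$, so it equals $\epsilon/2>0$. \qed

\subsection{Proof of Proposition~\ref{counter}}

As $n=k+1$, a node $y\notin S$ is counted exactly when it has degree $k$ and $S=V\setminus y$. Thus
\[
v_{NC_2}(S)=|S|+\sum_{y:\,\deg y=k}\big(\mathbf 1[V\setminus y\subseteq S]-\mathbf 1[V\subseteq S]\big).
\]
Each indicator is a full obligation game with one paper. Put $M=p_2\cdots p_n$, and let $M_y$ be this product with $p_y$ omitted. We compute $F$ by linearity and Theorem~\ref{credit}.
\begin{itemize}
\item[-] On $K_n$, $F=1+\frac1k\sum_{y\geq2}M_y-M$. With the other nodes at their baselines, this is affine in $p_2$ with slope $4^{1-k}(3-4/k)>0$. So removing node $2$ lowers $F$. The greedy attack raises a single node to $\frac34$, and is worse than doing nothing.
\item[-] On $S_n$ with center $1$, $F=1-\frac{M}{k+1}$. Raising two leaves to $\frac12$ beats raising one to $\frac34$, since $\frac12\cdot\frac12>\frac34\cdot\frac14$.
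\item[-] On $S_n$ with center $2$, $F=1+M_2\big(\frac1k-\frac{p_2}{k+1}\big)$. The greedy attack leaves $F>1$, while lowering $p_3$ to $0$ costs $\frac14$ and gives $F=1$. \qed
\end{itemize}

\section{Related work}

The closest work is \cite{IBB}, which contains the only earlier proofs of Theorems~\ref{star} and~\ref{cycle} that we know. Those proofs also exchange reliability between pairs of nodes, but by small perturbations of a presumed optimum. Several observations used above appear there in local form: the bound $\frac12$ that puts the center of a star first, the priority of node $2$ over node $n-1$ on the cycle, and the negative second-order term of an exchange between adjacent variables. The polynomial for the cycle is also theirs. The savings here come from making each exchange as large as possible, from comparing integrands, and from the factorization~(\ref{face}).

The \textit{integral formula} for the Shapley value is due to Owen \cite{Owen}. Sampling a random order together with a random live set appears in \cite{BMFT}, and counting contributions one node at a time follows \cite{Michalak}. The integral $I(A)$ is known from \textit{product games}. Wei and Wei \cite{Wei}, for example, use it to compute Shapley values of the game $1-\prod_{j\in S}(1-p_j)$.

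\textit{Transfers between two coordinates} are the basic tool of majorization theory \cite{MOA}, and (\ref{exchange}) is the usual reason why a product is Schur-concave. Hoeffding \cite{Hoeffding} varied two probabilities with a fixed sum to solve extremal problems for independent trials. We claim none of these tools as new.

\section{Conclusions and open issues}

With equal linear costs, the optimal attacks on one-hop centrality in complete graphs, stars and cycles follow from one integral and one kind of move.

Our argument leaves two problems open. The first is to find the optimal attacks in $\Gamma_{NC_2}$ for $k\geq2$, where it can pay to lower reliabilities or to spread the budget. The second is to treat costs that differ between nodes. A transfer of spending then changes $p_i+p_j$, and (\ref{exchange}) acquires a term linear in $t$.

\end{document}
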